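# Finite-time quenching in a slab thermistor with vanishing conductivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time-dependent thermistor problem is considered in a slab at a constant voltage $V$, for a smooth conductivity that vanishes at a critical temperature $u_*$ with slope $-\mu$. Under constant symmetric cooling there is a steady state below $u_*$ at every voltage. We prove that $u_*$ is nevertheless reached in finite time if $\mu>0$, the initial temperature has a single nondegenerate interior hottest point, and $V$ is large enough. The required voltage depends on the conductivity and the initial temperature, but not on the convective cooling. The potential tends to a step function. The singularity is asymptotically self-similar, with an exponent $\frac12+(1+o(1))(2\mu V^2)^{-1/3}$ that depends only on $\mu V^2$. If $\mu V^2<\pi^2/2$, and in particular if $\mu=0$, the critical temperature is never reached.

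## 1. Introduction

A thermistor whose conductivity falls to zero at a critical temperature is meant to protect itself: the hotter it gets, the less current it draws. In a steady state this feedback keeps the temperature below the critical value. We ask whether it also does so during a transient, such as the surges studied in [10].

We consider the problem in a slab between two electrodes,

$$
\begin{aligned}
u_t=u_{xx}+\sigma(u)\varphi_x^2,\qquad (\sigma(u)\varphi_x)_x&=0 &&\text{for } |x|<1,\\
\pm u_x+\beta_\pm(t)(u-u_1)&=0 &&\text{at } x=\pm1,\\
\varphi(-1,t)=0,\qquad \varphi(1,t)&=V,\\
u(\cdot,0)&=u_0 .
\end{aligned}\tag{1.1}
$$

Here $u$ is the temperature, $\varphi$ the potential, $\sigma$ the conductivity, and $\beta_\pm$ are the heat transfer coefficients. A solution of (1.1) also solves the thermistor system in a cylinder $(-1,1)\times\Sigma$ of any dimension, with thermally and electrically insulated sides. Our standing assumptions are:

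1. $0<u_*<\infty$, $\sigma\in C^\infty([0,u_*])$, $\sigma>0$ on $[0,u_*)$, and $\sigma(u_*)=0$. We put $\mu:=-\sigma'(u_*)\ge0$.
2. $u_1\ge 0$ is a constant, $u_0\in C^\infty([-1,1])$, and $u_1\le u_0<u_*$.
3. $V>0$ is a constant, and $\beta_\pm\in L^\infty(0,\infty)$ are nonnegative.

We say that the solution *quenches* if it reaches $u_*$ in finite time. To prove quenching we also assume:

4. $u_0$ attains its maximum at only one point $x_0$, with $|x_0|<1$ and $u_0''(x_0)<0$.

The steady theory rests on the divergence of $\int^{u_*}ds/\sigma(s)$, which follows from condition 1; see Diesselhorst [6] and Cimatti [5]. Vanishing conductivities were studied by Chen and Friedman [4]. Hrynkiv and Koshkin [13], building on Chen [3], constructed steady states bounded away from $u_*$ in general domains, for small voltage and mixed thermal conditions. They used this bound to obtain an optimal cooling coefficient. Their conductivity is $C^1$ across $u_*$, so that $\mu=0$, but their estimate involves only its $C^1$ norm on $[0,u_*]$.

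For the time-dependent problem, global regularity is known for uniformly positive and bounded $\sigma$ [19], and for classes of positive $\sigma$ that degenerate as $u\to\infty$ [16, 18]. The blow-up results of Antontsev and Chipot [1] and Lacey [14] concern conductivities with $\int^\infty ds/\sigma<\infty$. We know of no published singularity at constant voltage for a conductivity that satisfies the divergence condition.

We show that this condition does not prevent singularities, and we identify the one that does in a slab. *Under conditions 1–3, quenching occurs for some data if and only if $\mu>0$.* If $\mu>0$, every initial temperature satisfying condition 4 quenches at all sufficiently large voltages, whatever the cooling (Theorem 2.1). The quenching time $T$ is approached at the rate

$$
u_*-\max u(\cdot,t)\sim c\,(T-t)^{\alpha},\qquad \alpha=\tfrac12+(1+o(1))(2\mu V^2)^{-1/3},
$$

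where $\alpha$ depends only on $\mu V^2$ (Theorem 3.1). If $\mu V^2<\pi^2/2$, no solution quenches (Theorem 4.1).

The closest earlier work concerns the nonlocal equation

$$
u_t=\Delta u+(1-u)^{-p}\Big(1+\gamma\int(1-u)^{-r}dx\Big)^{-k}
$$

in dimension $N$, which models micro-electro-mechanical devices [11]. Quenching solutions with a prescribed profile were constructed by Merle and Zaag [17] for $k=0$, and by Duong and Zaag [8] when the integral stays bounded. Boughrara [2], following Duong, Ghoul, Kavallaris and Zaag [7], treated the critical case $r/(p+1)=N/2$ with $k<2/N$. There the rate acquires a logarithmic factor, whose exponent diverges as $k\to2/N$. Apart from the additive constant, the thermistor with $\sigma=1-u$ has $N=p=r=1$ and $k=2$, which is the excluded endpoint. At this endpoint the logarithm becomes a power, and the size of the voltage matters.

Let us explain the mechanism. As the hot layer narrows, its resistance grows and the current falls. Heat conduction meanwhile flattens the top of the temperature profile, which reduces the heat loss from the hottest point. The balance between these effects reduces approximately to the equation $X'=\nu(1-X^3)$, where $\nu=(2\mu V^2)^{-1/3}$. At its stable equilibrium, conduction removes only a fraction of about $2\nu$ of the heat produced at the hottest point. To justify this we follow the position, height and curvature of the maximum, a normalization also used by Hou, Nguyen and Wang [12]. Higher derivatives are controlled by the maximum principle.

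We do not treat other shapes of conductor, perturbations that vary across the cylinder, or continuation past $T$. Our quenching theorem does not cover a uniform initial temperature, and we do not determine the smallest quenching voltage.

Throughout, $C$ and the constants implied by $O(\cdot)$ are absolute. Constants $K$ may depend on $\sigma$, $u_0$ and the parameters $\delta,h$ chosen below, but not on $V$, $\beta_\pm$ or time.

## 2. Existence of a solution and its quenching

The current $I=\sigma(u)\varphi_x$ depends only on $t$. Hence the equations in (1.1) become

$$
u_t=u_{xx}+\frac{I^2}{\sigma(u)},\qquad I=\frac VR,\qquad R=\int_{-1}^1\frac{dx}{\sigma(u)} .\tag{2.1}
$$

Let $G_t$ be the Neumann heat kernel of $(-1,1)$. By a solution we mean a continuous function $u<u_*$ such that

$$
\begin{aligned}
u(x,t)={}&\int_{-1}^1G_t(x,y)u_0(y)\,dy+\int_0^t\!\!\int_{-1}^1G_{t-\tau}(x,y)\frac{I(\tau)^2}{\sigma(u(y,\tau))}\,dy\,d\tau\\
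&-\sum_\pm\int_0^tG_{t-\tau}(x,\pm1)\,\beta_\pm(\tau)\,(u(\pm1,\tau)-u_1)\,d\tau .
\end{aligned}\tag{2.2}
$$

The contraction principle gives a unique solution on a maximal interval $[0,T)$. If $T<\infty$, then $\limsup_{t\to T}\max u=u_*$. By linear theory [15], $u$ is a weak solution, $u\ge u_1$, and all derivatives $\partial_x^ku$ and $\partial_t\partial_x^ku$ are continuous on $(-1,1)\times[0,T)$.

**Theorem 2.1.** *Suppose that conditions 1–4 hold and $\mu>0$. There are $V_0$ and $K$, depending only on $\sigma$ and $u_0$, such that for all $V\ge V_0$ and all $\beta_\pm$ we have $T\le KV^{-2}$. As $t\to T$,*

$$\max u(\cdot,t)\to u_*,\qquad I(t)\to0 .$$

*Moreover, there is $x_*\in(-1,1)$ such that, on compact subsets of $[-1,1]\setminus\{x_*\}$, the temperature stays bounded away from $u_*$ and $\varphi(\cdot,t)\to V\mathbf 1_{\{x>x_*\}}$ uniformly.*

The hypotheses of this theorem remain in force until the end of Section 3.

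### 2.1. A substitution

We use the substitution, familiar in blow-up theory [9], that makes the source independent of $x$. Put

$$P(u):=\int_u^{u_*}\sigma(s)\,ds,\qquad q:=P(u),\qquad g:=P(u_0).$$

Quenching means that $q$ reaches zero. Regard $b:=-\sigma'/\sigma^2$ and $\rho:=1/\sigma$ as functions of $q$. Then $\rho'=-b\rho$, and (2.1) becomes

$$q_t=q_{xx}-b(q)q_x^2-I^2 .\tag{2.3}$$

Since $\mu>0$, we have $q\sim\mu(u_*-u)^2/2$ near $u_*$, and $\sqrt q$ is a smooth coordinate on $[0,u_*]$. Both $2qb$ and $\sqrt{2\mu q}\,\rho$ are smooth functions of $\sqrt q$ that equal $1$ at $q=0$. Therefore

$$|(q\partial_q)^j(2qb-1)|+|\sqrt{2\mu q}\,\rho-1|\le C_\sigma\sqrt q,\qquad 0\le j\le6,\tag{2.4}$$

with $C_\sigma$ depending only on $\sigma$. Set $S(t):=\int_0^tI^2$ and $v:=q+S$, so that

$$v_t=v_{xx}-b(v-S)v_x^2,\qquad v(\cdot,0)=g .\tag{2.5}$$

**Lemma 2.2.** *Let $\tau<T$.*

(a) *Let $J'\subset[-1,1]$ be a closed interval and $S(\tau)<c\le P(u_1)$. Suppose that $g\ge c$ on $J'$, and that $v\ge c$ for $t\le\tau$ at each endpoint of $J'$ other than $\pm1$. Then $v\ge c$ on $J'\times[0,\tau]$.*

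(b) *Let $\tau\le1$, $S(\tau)\le P(0)$ and $[x_1-l,x_1+l]\subset[-1,1]$. Suppose that $q\ge\eta>0$ on this interval for $t\le\tau$. Then*

$$|\partial_x^k(v-g)(x_1,t)|\le K(\sigma,u_0,\eta,l)\,t,\qquad 0\le k\le 6,\quad t\le\tau .$$

*Proof.* (a) The function $\bar u(t):=P^{-1}(c-S(t))$ satisfies $\bar u'=I^2/\sigma(\bar u)$ and $u_1\le\bar u<u_*$. With $I$ regarded as given, it is a supersolution of (2.1) and of the Robin condition. Testing with $(u-\bar u)_+$ on $J'$ and using Gronwall's inequality gives $u\le\bar u$, which is the claim.

(b) On the given rectangle $0\le v\le2P(0)$, and $b$ and its derivatives are bounded in terms of $\sigma$ and $\eta$. The interior gradient estimate for equations with quadratic gradient growth [15, Ch. V, §3] bounds $v_x$. It holds up to $t=0$ because $g$ is smooth, and it requires no regularity of $S$. Next apply the interior $W^{2,1}_p$ estimates [15, Ch. IV, §10] to the successive $x$-derivatives of (2.5). This bounds the $x$-derivatives of $v$ up to order 8 near $x_1$. Then (2.5) bounds $\partial_t\partial_x^kv$ for $k\le6$. ∎

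We choose parameters in the following order. First, $\delta>0$ is any sufficiently small number, the threshold being absolute. Next, $h>0$ is small in terms of $\delta$, $\sigma$ and $u_0$. Finally, $V$ is large in terms of all of these.

Put $m_0:=g(x_0)=\min g$, $A_0:=g''(x_0)>0$ and $J:=[x_0-h,x_0+h]$. By condition 4 we may assume that $|x_0|+2h<1$, $h^3<m_0$, and

$$\tfrac12A_0\le g''\le2A_0\ \text{ on }J,\qquad g\ge m_0+3h^3\ \text{ for }|x-x_0|\ge h/2 .\tag{2.6}$$

As long as $S\le m_0-h^3$, Lemma 2.2(a) with $c=m_0$ gives $q\ge h^3$ on $[-1,1]$. During this time the solution continues to exist, $R\le K$, and $S'\ge V^2/K$. Thus there is a time $t_1<T$ with $S(t_1)=m_0-h^3$. By Lemma 2.2(b),

$$t_1\le KV^{-2},\qquad \|v(\cdot,t)-g\|_{C^6(J)}\le KV^{-2}\quad\text{for }t\le t_1 .\tag{2.7}$$

For $t\ge t_1$ write

$$q_k:=\partial_x^kq,\qquad r:=q_2,\qquad m:=\min_Jq,\qquad s:=\log\frac1m,\qquad R_J:=\int_J\rho(q)\,dx .$$

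The following estimates are proved in the next subsection.

**Proposition 2.3.** *For $t_1\le t<T$ the following hold.*

(i) *$t\le KV^{-2}$, and $q\ge h^3$ for $|x-x_0|\ge h/2$.*

(ii) *On $J$ we have $r>0$, the minimum $m$ is attained at a unique interior point $a(t)$, and*
$$q-m\ge\tfrac13r(x-a)^2,\qquad |r_t|\le Cr^2/q .$$

(iii) *$m'<0$, $\ dR_J/ds\ge1/K$, and $|da/ds|\le Ke^{-3s/8}$.*

*Proof of Theorem 2.1.* By (i), $T\le KV^{-2}$ and $q$ stays away from zero outside $J$. Since $T$ is maximal and $m$ decreases, $m\to0$ and $s\to\infty$ as $t\to T$. By (iii), $R\to\infty$, so $I\to0$, and $a(t)$ converges to a point $x_*\in J$.

By (ii), $|\partial_t\log r|\le C(x-a)^{-2}$. Hence $r$ has a positive lower bound on each compact subset of $J\setminus\{x_*\}$ as $t\to T$. By (ii) again, so does $q$. Finally, $\varphi=I\int_{-1}^x\rho\,dx\to0$ for $x<x_*$, and $V-\varphi=I\int_x^1\rho\,dx\to0$ for $x>x_*$. ∎

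### 2.2. Estimates near the hottest point

We argue by continuity. Define

$$A:=r(a(t),t),\qquad\theta:=\frac A{I^2},\qquad\lambda:=\sqrt{\frac rq},\qquad\Theta:=\sqrt q+\sqrt m,\qquad H_k:=r^{k/2}\Theta^{2-k}.$$

The number $\theta$ is the fraction of the Joule heat at the hottest point that conduction removes. In Lemmas 2.4–2.6 we assume that on $J\times[t_1,\tau]$, for some $\tau<T$,

$$|v-g|\le h^3,\qquad r>0,\qquad |q_k|\le\delta H_k\ \ (3\le k\le6),\qquad\theta\le\delta^2 .\tag{2.8}$$

We record what the first inequality implies. It gives $|m-(m_0-S)|\le h^3$. Since $m>0$ and $S\ge m_0-h^3$, it follows that

$$S\le m_0+h^3,\qquad m\le2h^3,\qquad |q-(g-m_0)|\le2h^3\ \text{ on }J .$$

For small $h$, (2.6) now yields

$$q\le2A_0h^2\ \text{ on }J,\qquad q\ge m/\delta\ \text{ on }\partial J .\tag{2.9}$$

Thus $a(t)$ is interior, and it is $C^1$ because $r>0$. We may also assume that the right side of (2.4) is at most $\delta$ on $J$. In particular $|b^{(j)}|\le Cq^{-1-j}$ there for $j\le6$.

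Finally, apply Lemma 2.2(a) with $c=m_0+2h^3$ on the two intervals where $|x-x_0|\ge h/2$. Its hypotheses follow from (2.6)–(2.8) and $P(u_1)\ge\max g$. We obtain

$$q\ge h^3\quad\text{for }|x-x_0|\ge h/2,\ \ 0\le t\le\tau .\tag{2.10}$$

**Lemma 2.4.** *On $J\times[t_1,\tau]$,*

$$q_x^2=2(1+O(\delta))\,r\,(q-m),\qquad q-m=\tfrac12(1+O(\delta))\,r\,(x-a)^2,\tag{2.11}$$

$$(4q/m)^{-\delta}\le r/A\le(4q/m)^\delta,\qquad |q_k|\le Cq\lambda^k\ \ (1\le k\le6).\tag{2.12}$$

*Proof.* On either side of $a$, use $q$ as the independent variable and put $z:=q_x^2/r$. Then $z=0$ at $q=m$, and

$$\Big|\frac{dz}{dq}-2\Big|=\frac{|q_xq_3|}{r^2}\le\delta\sqrt{z/q}.$$

As long as $z\le4q$ the right side is at most $2\delta$, so $z\le3(q-m)<4q$. Hence this bound persists, and $|z-2(q-m)|\le2\delta(q-m)$. This is the first relation in (2.11).

Also $(q_x/r)_x=1-q_xq_3/r^2=1+O(\delta)$. Thus $q_x=(1+O(\delta))\,r\,(x-a)$, and the second relation follows.

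Next,

$$\Big|\frac{d\log r}{dq}\Big|=\frac{|q_3|}{r|q_x|}\le\frac\delta{\sqrt{zq}}\le\frac\delta{\sqrt{q(q-m)}} .$$

The integral of the right side from $m$ to $q$ is at most $\delta\log(4q/m)$. This proves the bounds on $r/A$. The bounds on $q_k$ follow from (2.8), (2.11), and

$$2^{2-k}q\lambda^k\le H_k\le q\lambda^k\qquad(k\ge3).\quad∎\tag{2.13}$$

We now derive the equation that governs the current. Put

$$\nu:=(2\mu V^2)^{-1/3},\qquad X:=\nu\sqrt{\mu A}\,R_J,\qquad E:=\nu\sqrt{\mu A}\,(R-R_J).$$

Since $I=V/R$, we have the exact identity

$$\theta=2\nu(X+E)^2 .\tag{2.14}$$

**Lemma 2.5.** *On $[t_1,\tau]$ we have $m'<0$ and*

$$\frac{d\log A}{ds}=-(1+O(\delta))\theta,\qquad\frac{dR_J}{ds}=\frac{1+O(\delta)}{\sqrt{\mu A}},\qquad\frac{dX}{ds}=\nu\,(1-X^3+O(\delta)).\tag{2.15}$$

*Moreover,*

$$\theta\le18\nu,\qquad m^{1/4}/K\le A\le K,\qquad\tau\le KV^{-2},\qquad|v-g|\le KV^{-2}\ \text{ on }J .\tag{2.16}$$

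*Proof.* Evaluate (2.3) and its first two $x$-derivatives at $x=a$, where $q_x=0$. This gives

$$m'=A-I^2,\qquad a'=-\frac{q_3}A,\qquad A'=q_4-\frac{q_3^2}A-2b(m)A^2 .\tag{2.17}$$

By (2.4) and (2.8), $A'=-(1+O(\delta))A^2/m$. Also $ds/dt=(1-\theta)I^2/m>0$. The first relation in (2.15) follows.

Since $\rho'=-b\rho$,

$$R_J'=\int_Jb\rho\,(I^2-r+bq_x^2)\,dx .\tag{2.18}$$

On each side of $a$ use the variable $\zeta:=q/m$. It ranges over $[1,\zeta_\pm]$, where $\zeta_\pm\ge1/\delta$ by (2.9). By (2.4) and Lemma 2.4,

$$b\rho=\frac{1+O(\delta)}{\sqrt{8\mu}\,(m\zeta)^{3/2}},\qquad|r-bq_x^2|\le C\theta I^2(4\zeta)^\delta,\qquad|dx|=(1+O(\delta))\sqrt{\frac m{2r}}\,\frac{d\zeta}{\sqrt{\zeta-1}} .$$

By (2.12), $(A/r)^{1/2}=1+O(\delta\zeta^{1/4})$. Since $\int_1^\infty\zeta^{-3/2}(\zeta-1)^{-1/2}d\zeta=2$, we get

$$R_J'=\frac{I^2}{4m\sqrt{\mu A}}\sum_\pm\int_1^{\zeta_\pm}\frac{1+O(\delta\zeta^{1/2})}{\zeta^{3/2}\sqrt{\zeta-1}}\,d\zeta=(1+O(\delta))\frac{I^2}{m\sqrt{\mu A}} .$$

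This is the second relation in (2.15).

In particular $A$ decreases, and $A_0/3\le A(t_1)\le3A_0$ by (2.7). By (2.10), $R-R_J\le K$. So for large $V$,

$$0\le E\le K\nu\sqrt A\le\delta .\tag{2.19}$$

The two relations already proved, together with (2.14), give

$$\frac{dX}{ds}=\nu\big[1+O(\delta)-(1+O(\delta))X(X+E)^2\big].$$

The right side is negative when $X=2$, and $X(t_1)\le K\nu\le1$. Hence $X\le2$. This proves the third relation in (2.15) and the bound $\theta\le18\nu$.

Since $d\log A/ds\ge-1/4$, we have $A\ge m^{1/4}/K$. Integrating the bound for $dR_J/ds$ then gives $R\le Km^{-1/8}$. Therefore

$$\frac{dt}{ds}\le\frac{2mR^2}{V^2}\le KV^{-2}e^{-3s/4},\qquad|v_t|=|r-bq_x^2|\le Cr\le Ke^{s/4}\ \text{ on }J .$$

Integration in $s$, together with (2.7), gives the last two bounds in (2.16). ∎

It remains to recover the bounds on the higher derivatives. The term $\sqrt m$ in $\Theta$ makes $H_k$ a strict supersolution on all of $J$, even far from the hottest point.

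**Lemma 2.6.** *On $J\times[t_1,\tau]$ we have $|q_k|\le\frac\delta2H_k$ for $3\le k\le6$, and $|r_t|\le Cr^2/q$.*

*Proof.* Let $\mathcal L:=\partial_t-\partial_x^2+2b(q)q_x\partial_x$. Differentiate (2.3) $k$ times, where $2\le k\le6$. Then $\mathcal Lq_k$ is a linear combination of terms $b^{(j)}q_{i_1}\cdots q_{i_{j+2}}$ with $j\le k$, $1\le i_l\le k$ and $\sum i_l=k+2$. By (2.12),

$$|\mathcal Lq_k|\le Cq\lambda^{k+2}.\tag{2.20}$$

For $k=2$ this gives $|\mathcal Lr|\le Cr\lambda^2$, and hence $|r_t|\le Cr\lambda^2=Cr^2/q$.

We have $\mathcal Lq=bq_x^2-I^2\le Cq\lambda^2$ and $(\sqrt m)'\le-I^2/(4\sqrt m)$. Hence

$$\mathcal L\Theta\le-\frac{I^2}{4\sqrt m}+C\Theta\lambda^2 .$$

Also $|r_x|\le Cr\lambda$, $|\Theta_x|\le C\Theta\lambda$ and $\Theta\le2\sqrt q$. For $3\le k\le6$ the product rule gives

$$\frac{\mathcal LH_k}{H_k}=\frac k2\frac{\mathcal Lr}r-(k-2)\frac{\mathcal L\Theta}\Theta+O(\lambda^2)\ge\frac{I^2}{8\sqrt{mq}}-C\lambda^2 .$$

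By (2.12) and (2.8), $\lambda^2\le2A/\sqrt{mq}\le2\delta^2I^2/\sqrt{mq}$. Using (2.13) and (2.20), we conclude that

$$\mathcal L\Big(\frac\delta2H_k\pm q_k\Big)\ge\Big(\frac\delta{16}-C\delta^2\Big)\frac{I^2}{\sqrt{mq}}\,H_k\ge0 .$$

On the parabolic boundary of $J\times[t_1,\tau]$ we have $|q_k-g^{(k)}|\le KV^{-2}$ for $2\le k\le6$. At $t=t_1$ this is (2.7). On $\partial J$ it follows from Lemma 2.2(b), (2.10) and (2.16).

On that boundary, therefore, $r\ge A_0/3$ and $|q_k|\le\|g\|_{C^6}+1$. By (2.9), $H_k\ge A_0/(Ch)$ there. For small $h$ this gives $|q_k|\le\frac\delta2H_k$ on the parabolic boundary. The maximum principle completes the proof. ∎

*Proof of Proposition 2.3.* At $t=t_1$ all inequalities in (2.8) are strict. This follows from (2.7), the bound $I(t_1)^2\ge V^2/K$, and the boundary estimate in the last paragraph above.

Suppose that (2.8) holds on $[t_1,\tau)$, where $\tau<T$. The bound $|\partial_t\log r|\le Cr/q$ keeps $r$ positive at $t=\tau$, so (2.8) holds on $[t_1,\tau]$. For large $V$, Lemmas 2.5 and 2.6 make all its inequalities strict, so it extends past $\tau$. Hence (2.8) and the three lemmas hold on all of $[t_1,T)$.

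Part (i) is now (2.10) and (2.16). Part (ii) follows from (2.11) and Lemma 2.6. For (iii), use Lemma 2.5 and note that (2.17) gives $|da/ds|\le\sqrt{m/A}\le Km^{3/8}$. ∎

## 3. Derivation of the quenching rate

When $\sigma=\mu(u_*-u)$, the differential equations in (1.1) are unchanged if $u_*-u$ is multiplied by a constant. Scaling therefore does not determine the quenching exponent. We show that the voltage selects it.

**Theorem 3.1.** *There is an absolute constant $\Lambda_0$, and for each $\Lambda\ge\Lambda_0$ a number $\alpha(\Lambda)>\frac12$ and an even, unbounded function $W_\Lambda\ge W_\Lambda(0)=1$, with the following properties. First,*

$$\alpha(\Lambda)=\tfrac12+(1+o(1))(2\Lambda)^{-1/3}\quad\text{as }\Lambda\to\infty .$$

*Second, $V_0$ in Theorem 2.1 can be chosen so that, for $V\ge V_0$, we have $\Lambda:=\mu V^2\ge\Lambda_0$ and*

$$\frac{u_*-u(x_*+z\sqrt{T-t},\,t)}{(T-t)^{\alpha(\Lambda)}}\to c\,W_\Lambda(z)\quad\text{as }t\to T,$$

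*locally uniformly in $z\in\mathbb R$. Also $u_*-\max u\sim c\,(T-t)^{\alpha(\Lambda)}$ and $I\sim c'(T-t)^{\alpha(\Lambda)-1/2}$. The constants $c,c'>0$ depend on the solution.*

We first rescale the problem. By (2.14), (2.15) and (2.19), for all large $s$,

$$X=1+O(\delta),\qquad\theta=2\nu(1+O(\delta)),\qquad E\le Me^{-\nu s/2}.\tag{3.1}$$

In this section $M$ denotes constants that may depend on the solutions under consideration, but not on $s$. Put

$$\ell:=\sqrt{\frac mA},\qquad y:=\frac{x-a}\ell,\qquad Q(y,s):=\frac qm,\qquad\varepsilon:=\frac\theta{1-\theta},\qquad\langle y\rangle:=\sqrt{1+y^2}.$$

Write $Q_k:=\partial_y^kQ$. At $y=0$ we have $Q=1$, $Q_1=0$ and $Q_2=1$.

By Lemma 2.4, $Q-1=\frac12(1+O(\delta))Q_2y^2$ and $(4Q)^{-\delta}\le Q_2\le(4Q)^\delta$. In particular $(\ell\lambda)^2=Q_2/Q\le C\langle y\rangle^{-2}$. For $\delta\le1/20$ it follows that

$$\langle y\rangle^{1.9}/C\le Q\le C\langle y\rangle^{2.2},\qquad|Q_k|\le CQ\langle y\rangle^{-k}\quad(k\le6).\tag{3.2}$$

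These bounds hold on the image of $J$. Since $\ell\le Ke^{-3s/8}$ and $|a-x_0|\le h/2$ for large $s$, this image eventually contains $Y_s:=\{|y|\le e^{s/10}\}$.

Set $\omega:=1-Q_4(0)+Q_3(0)^2=1+O(\delta)$. Then (2.17) reads

$$\frac{dt}{ds}=\varepsilon\ell^2,\qquad\frac{da}{ds}=-\varepsilon\ell\,Q_3(0),\qquad\frac{d\log A}{ds}=-\varepsilon\,(\omega+2mb(m)-1).\tag{3.3}$$

Substitution into (2.3) gives

$$Q_s+\frac y2Q_y-Q+1=\varepsilon\,\mathcal N[Q]+\mathcal R,\tag{3.4}$$

where

$$\mathcal N[Q]:=Q_{yy}-\frac{Q_y^2}{2Q}-1+\Big(\frac\omega2y-Q_3(0)\Big)Q_y,$$

$$\mathcal R:=\varepsilon(1-2qb(q))\frac{Q_y^2}{2Q}+\varepsilon(2mb(m)-1)\frac y2Q_y .$$

On $Y_s$ we have $\sqrt q\le Ce^{-s/4}$. So (2.4) and (3.2) give $|\partial_y^k\mathcal R|\le Me^{-s/4}\langle y\rangle^{2.2-k}$ there for $k\le4$.

In the same variables, (2.18) and (3.3) give

$$\frac{dX}{ds}=\nu\Gamma-\frac12\varepsilon\omega X+O(Me^{-s/10}),\tag{3.5}$$

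$$\Gamma:=\frac1{\sqrt8}\int_{Y_s}Q^{-3/2}\Big(1+\varepsilon-\varepsilon Q_{yy}+\varepsilon\frac{Q_y^2}{2Q}\Big)dy .$$

Here we used (2.4) on $Y_s$. Outside $Y_s$ the rescaled integrand of (2.18) is $O(\langle y\rangle^{-2})$, by (3.2).

Now take a second solution to which Section 2 applies, with the same $\nu$. Its conductivity and data may be different. Let a tilde denote its quantities evaluated at time $s+s'$, where $s'\ge0$ is fixed. They satisfy (3.1), (3.2), (3.4) and (3.5) uniformly in $s'$, with $\tilde\Gamma$ also integrated over $Y_s$. Put

$$D:=Q-\tilde Q,\qquad\xi:=X-\tilde X,\qquad N(s):=\max_{k=3,4}\ \max_{Y_s}\ \langle y\rangle^{k-5/2}|\partial_y^kD| .$$

**Lemma 3.2.** *There are $s_0$ and $M$, independent of $s'$, such that $N+|\xi|\le Me^{-\nu s/2}$ for $s\ge s_0$.*

*Proof.* Choose $s_0$ so that the estimates above hold for both solutions when $s\ge s_0$. Let $\eta$ stand for quantities of the form $Me^{-\nu s/2}$.

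The functions $D$, $D_y$ and $D_{yy}$ vanish at $y=0$. Hence

$$|\partial_y^jD|\le CN\langle y\rangle^{5/2-j}\quad(j\le4),\qquad|\omega-\tilde\omega|\le CN .\tag{3.6}$$

By (2.14) and (3.1), $\varepsilon=\chi(X)+O(\eta)$, where $\chi(X):=2\nu X^2/(1-2\nu X^2)$. So $|\varepsilon-\tilde\varepsilon|\le C\nu|\xi|+\eta$.

Let $Q^\tau:=\tau Q+(1-\tau)\tilde Q$ for $0\le\tau\le1$. This function also satisfies (3.2). We have

$$\varepsilon\mathcal N[Q]-\tilde\varepsilon\mathcal N[\tilde Q]=\varepsilon(D_{yy}+c_1D_y+c_0D)+f,$$

where

$$c_1=\frac\omega2y-Q_3(0)-\int_0^1\frac{Q^\tau_y}{Q^\tau}\,d\tau,\qquad c_0=\frac12\int_0^1\Big(\frac{Q_y^\tau}{Q^\tau}\Big)^2d\tau,$$

$$f=(\varepsilon-\tilde\varepsilon)\mathcal N[\tilde Q]+\varepsilon\Big(\frac{\omega-\tilde\omega}2y-D_{yyy}(0)\Big)\tilde Q_y .$$

For $j\le4$, (3.2) and (3.6) give

$$|\partial_y^jc_1|\le C\langle y\rangle^{1-j},\qquad|\partial_y^jc_0|\le C\langle y\rangle^{-j},\qquad|\partial_y^jf|\le C(\nu N+\nu|\xi|+\eta)\langle y\rangle^{5/2-j}.$$

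Subtract the two equations (3.4) and differentiate $k$ times, with $k=3$ or $4$. The function $Z:=\langle y\rangle^{k-5/2}\partial_y^kD$ then satisfies

$$|Z_s-\varepsilon Z_{yy}+c_2Z_y+c_3Z|\le C_1\nu(N+|\xi|)+\eta .\tag{3.7}$$

Here $C_1$ is absolute, $c_2$ is continuous, and

$$c_3=\frac k2-1-\frac12\Big(k-\frac52\Big)\frac{y^2}{\langle y\rangle^2}\ge\frac14 .$$

On $\partial Y_s$, (3.2) gives $|Z|\le C\langle y\rangle^{-0.3}\le\eta$, since $\nu$ is small.

Next we estimate $\xi$. By (3.2) and (3.6), the integrands of $\Gamma$ and $\tilde\Gamma$ differ by at most $C(N+|\varepsilon-\tilde\varepsilon|)\langle y\rangle^{-2}$. Also $(X\chi(X))'=6\nu(1+O(\delta))$ when $X=1+O(\delta)$. Subtracting the two equations (3.5), and enlarging $C_1$ if necessary, we obtain

$$|\xi_s+c_4\xi|\le C_1\nu N+\eta,\qquad c_4(s)\ge2\nu .\tag{3.8}$$

Fix $M$ so that $\eta=Me^{-\nu s/2}$ serves in (3.7), in (3.8) and on $\partial Y_s$. We claim that for $B$ large, independently of $s'$,

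$$N<Be^{-\nu s/2},\qquad|\xi|<C_1Be^{-\nu s/2}\qquad(s\ge s_0).$$

This holds at $s_0$, because $N+|\xi|\le C$ there. Consider the first time at which it fails.

If equality occurs for $\xi$, then (3.8) gives $\frac32C_1\nu B\le C_1\nu B+M$. This is false for large $B$.

Otherwise $|Z|=Be^{-\nu s/2}$ at some point, for $k=3$ or $4$. This point is interior to $Y_s$ when $B>M$. At this extremum (3.7) gives

$$\Big(\frac14-\frac\nu2\Big)B\le C_1(1+C_1)\nu B+M .$$

This is false for small $\nu$ and large $B$. The claim follows. ∎

*Proof of Theorem 3.1.* First apply Lemma 3.2 to a solution and its own shifts by $s'$. With (3.6), it shows that $Q$ converges in $C^4_{\rm loc}(\mathbb R)$ to a limit $Q_\infty$. It also shows that $X$, $\varepsilon$ and $\omega$ converge exponentially fast.

Next take $s'=0$ and two different solutions. This shows that the limits depend only on $\nu$, that is, only on $\Lambda=\mu V^2$. Comparing a solution with its mirror image shows that $Q_\infty$ is even.

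Put $\kappa:=\varepsilon_\infty\omega_\infty=2\nu(1+O(\delta))$. By (3.3) and the exponential convergence, $Ae^{\kappa s}$ has a positive limit. So does $\ell^2e^{(1-\kappa)s}$. Integrating the other two equations in (3.3), and using $Q_3(0)\to0$, we find

$$T-t\sim\frac{\varepsilon_\infty\ell^2}{1-\kappa},\qquad a-x_*=o(\ell).$$

Recall that $u_*-u\sim\sqrt{2mQ/\mu}$ for bounded $y$, and that $I^2=A/\theta$. The stated limits follow, with

$$\alpha:=\frac1{2(1-\kappa)}=\frac12+\nu(1+O(\delta)),\qquad W_\Lambda(z):=Q_\infty\Big(z\sqrt{\frac{\varepsilon_\infty}{1-\kappa}}\Big)^{1/2}.$$

The function $W_\Lambda$ is unbounded by (3.2).

Finally, fix the reference data $u_*=1$, $\sigma=1-u$, $u_0=(1-x^2)/2$ and $u_1=\beta_\pm=0$. They define $\alpha(\Lambda)$ and $W_\Lambda$ for all $\Lambda$ above an absolute constant $\Lambda_0$. For these data $\delta$ can be taken arbitrarily small once $V$ is large. This gives the asymptotic formula for $\alpha$. ∎

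## 4. Existence of subcritical solutions

We now show that neither the hypothesis $\mu>0$ nor the largeness of $V$ can be dropped from Theorem 2.1. The integral estimate below is in the spirit of Xu's exponential estimate [18, Lemma 3.1].

**Theorem 4.1.** *If conditions 1–3 hold and $\mu V^2<\pi^2/2$, then $T=\infty$.*

*Proof.* Suppose that $T<\infty$. In this proof $M$ may depend on all the data and on $T$. Put $w:=u_*-u$. Choose $p>1$, $\mu'>\mu$ and $\eta>0$ such that

$$(1+\eta)(p+1)\mu'V^2\le\pi^2 .\tag{4.1}$$

Choose $w_*\in(0,u_*)$ such that $\sigma\le\mu'w$ whenever $w\le w_*$.

Let $\Phi:=\int_{-1}^1w^{-p}dx$ and $f:=w^{-(p+1)/2}$. Test (2.1) with $pw^{-p-1}$. The boundary terms are nonpositive because $u\ge u_1$. Changing variables by $d\varphi=I\,dx/\sigma$ gives, for almost every $t$,

$$\Phi'\le pI\int_0^V\Big(f^2-\frac4{p+1}\frac w\sigma f_\varphi^2\Big)d\varphi .\tag{4.2}$$

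Put $\bar w:=\min\{w_*,\max_xw\}$ and $\psi:=(f-\bar w^{-(p+1)/2})_+$. The function $\psi$ vanishes somewhere in $[0,V]$, so

$$\int_0^V\psi^2d\varphi\le\frac{4V^2}{\pi^2}\int_0^V\psi_\varphi^2\,d\varphi .$$

Where $\psi>0$ we have $w/\sigma\ge1/\mu'$. Also $f^2\le(1+\eta)\psi^2+M\bar w^{-p-1}$. By (4.1) and (4.2), $\Phi'\le MI\bar w^{-p-1}$.

Since $\sigma\le Mw$, we have $I\le M\max_xw\le M\bar w$. Hence $\Phi'\le M\bar w^{-p}\le M\Phi$, and $\Phi$ is bounded on $[0,T)$.

The source $I^2/\sigma$ has integral $IV\le M$ over $(-1,1)$, and the boundary fluxes are bounded. The heat kernel satisfies $\|G_t(\cdot,y)\|_{C^{1/p}}\le Mt^{-(1+1/p)/2}$ for $t\le T$, and this is integrable in $t$. By (2.2), $u(\cdot,t)$ is bounded in $C^{1/p}([-1,1])$. Therefore

$$\Phi(t)\ge\int_0^1\big(\min_xw+Mz^{1/p}\big)^{-p}dz .$$

The right side tends to infinity as $\min_xw\to0$. So $w$ is bounded away from zero on $[0,T)$, which contradicts the maximality of $T$. ∎

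For comparison we recall the steady states. The calculation is classical [5, 6, 10].

**Proposition 4.2.** *Suppose that condition 1 holds, $0\le u_1<u_*$, and $\beta_\pm=\beta$ is a positive constant. For every $V>0$ there is a smooth steady state with $u_1<u<u_*$, and it satisfies condition 4. If $\sigma$ is nonincreasing, it is the only steady state below $u_*$.*

*Proof.* The function $F(u):=\int_0^uds/\sigma(s)$ maps $[0,u_*)$ onto $[0,\infty)$. In a steady state $u_x=I(c-\varphi)$ for some constant $c$. Hence

$$F(u)=F(u(-1))+c\varphi-\varphi^2/2 .$$

So $u(1)-u(-1)$ has the sign of $2c-V$. The Robin conditions give it the sign of $V-2c$. Thus $c=V/2$, and $u(\pm1)$ have a common value $u_b$.

Now $2I=\int_0^V\sigma\,d\varphi$ and $\beta(u_b-u_1)=IV/2$, so

$$4\beta(u_b-u_1)=V\int_0^V\sigma\Big(F^{-1}\big(F(u_b)+\tfrac12\varphi(V-\varphi)\big)\Big)d\varphi .$$

Conversely, each root $u_b\in(u_1,u_*)$ defines a steady state through $dx=\sigma\,d\varphi/I$. The right side is positive and tends to zero as $u_b\to u_*$, so a root exists. It is unique if $\sigma$ is nonincreasing. Condition 4 holds because $u_{xx}<0$ and $u_x(\mp1)=\pm IV/2$. ∎

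**Corollary 4.3.** *Suppose that conditions 1–3 hold.*

(a) *Problem (1.1) has a quenching solution for some voltage and data if and only if $\sigma'(u_*)\ne0$.*

(b) *Let $\sigma'(u_*)\ne0$, and let $u_0$ be a steady state from Proposition 4.2 at any positive voltage. Given $T_0>0$, for all sufficiently large $V$ no control $\beta_\pm$ keeps the temperature below $u_*$ on $[0,T_0]$. Yet every positive constant control $\beta_+=\beta_-$ admits a steady state below $u_*$ at that voltage.*

*Proof.* Part (a) follows from Theorems 2.1 and 4.1. Part (b) follows from Theorem 2.1 and Proposition 4.2. ∎
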